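\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SORT}{k\textup{-}\mathrm{SORT}}

\title{A Short Analysis of Sortition on Binary Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $k$-sortition, $k$ out of $n$ voters are drawn by lot and settle a list of
binary issues by majority. Meir, Sandomirskiy, and Tennenholtz proved that the
expected number of disagreements between voters and decisions is within a factor
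$1+O(1/\sqrt k)$ of the minimum, and that this rate is tight when
$n\geq 2(k+1)^2$. Their proof uses Hoeffding's inequality for sampling without
replacement and the Berry--Esseen theorem.

We give a short proof of both of their bounds, constants included, that uses
neither tool. The upper bound comes from multiplying Markov's inequality by
Chebyshev's. The lower bound comes from drawing the population at random and
checking the sign of one derivative.

A random population also gives a short proof of their result that, with an
unbounded number of issues, $k$-sortition is worst-case optimal among
distance-based $k$-committee rules whose committee votes issue by issue.
\end{abstract}

\section{Introduction}

How much does a society lose by handing its decisions to $k$ members chosen by
lot? How much probability theory does it take to find out?

\citet{MST} answered the first question for binary issues, when each voter pays
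one unit for every decision she opposes. Let $\AR_{n,m}(\SORT)$ be the worst
ratio between the expected total cost under $k$-sortition and the least possible
cost, for $n$ voters and $m$ issues. Let $\Phi$ be the standard normal
distribution function. Their main theorem (Theorem~2 of the arXiv version) states
that, for all $m$ and all $k\leq n$,
\begin{align}
\AR_{n,m}(\SORT)&\leq 1+\frac{6e^{-1/2}}{\sqrt k},\label{eq_old_upper}\\
\AR_{n,m}(\SORT)&\geq 1+\frac{2\Phi(-1)}{\sqrt k}-\frac2k
\qquad\text{if } n\geq 2(k+1)^2.\label{eq_old_lower}
\end{align}
This paper is about the second question. We show that two moments and
one-variable calculus suffice.

\subsection{Our results}

We prove~\eqref{eq_old_upper} and~\eqref{eq_old_lower} in a slightly stronger
form (Theorem~\ref{th_main}). The constant $6e^{-1/2}\approx3.64$ drops to
$\sqrt8\approx2.83$, and~\eqref{eq_old_lower} needs only $n\geq2k^2$.

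The original proof of~\eqref{eq_old_upper} has two cases, according to whether
the minority is smaller or larger than one sixth of the population. It applies
Chebyshev's inequality in the first case and Hoeffding's inequality for sampling
without replacement in the second. It then optimizes, compares the two estimates,
and treats $k=1$ separately. We replace all of this by the product of two
elementary inequalities, with no cases and no optimization.

The original proof of~\eqref{eq_old_lower} compares a hypergeometric law with a
shifted binomial law, invokes the Berry--Esseen theorem with an explicit
constant, and rounds the size of the minority to an integer. We draw the voters'
opinions independently at random. The committee's votes are then exactly
independent, so there is nothing to shift or round. The Berry--Esseen theorem
gives way to a one-sided inequality with no error term (Lemma~\ref{lm_gauss}),
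which we derive from $\tanh s\leq s$.

For completeness, we also shorten the proof of the other theorem of \citet{MST}.
It says that, with enough issues, no distance-based $k$-committee rule with
issue-wise voting has a better approximation ratio than $k$-sortition
(Theorem~\ref{th_optimal}).

\paragraph{Structure of the paper}
Section~\ref{sec_model} fixes the notation. Sections~\ref{sec_main}
and~\ref{sec_optimal} state the two theorems and outline the arguments, and
Section~\ref{sec_discussion} concludes. The complete proof of the main theorem is
Appendix~\ref{app_main}. The optimality theorem is proved, independently, in
Appendix~\ref{app_optimal}.

\subsection{Related literature}

The model, both theorems, and the expression of the cost of an issue through the
committee's error probability are due to \citet{MST}. So is the use of
Chebyshev's inequality, which they confine to small minorities. Theirs is the
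only earlier proof of the pair \eqref{eq_old_upper}--\eqref{eq_old_lower} that we
know of. The column-wise majority of a few sampled strings had been studied
before in approximation schemes for the consensus pattern problem, by \citet{LMW}
and, with sharper upper and lower bounds, by \citet{BBHLV}.

Several papers treat sampling in other metric spaces. \citet{AFP} show that the
coordinate-wise median of $O(\varepsilon^{-2})$ sampled agents is a
$(1+\varepsilon)$-approximation in $\ell_1$ as $n\to\infty$, using a beta limit
law and Stirling's formula. \citet{CMP} obtain panel size
$O(\varepsilon^{-2}\log(M/\varepsilon))$ for $M$ alternatives in any metric, using
Serfling's inequality and a case analysis, and they prove a lower bound through
hypergeometric anti-concentration. \citet{BFPV} treat spaces of bounded
dimension. These settings are broader than ours, but the guarantees just cited
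are asymptotic in $n$ or carry logarithmic factors.

\paragraph{Techniques}
Bounding a worst case by an average over random inputs is standard \citep{Yao}.
So is the Bayes optimality of the majority vote, which \citet{KP} use for exact
lower bounds in learning theory. Gaussian lower bounds on binomial tails were
given by \citet{Slud} and, for the majority threshold, by \citet{Telgarsky}.
Lemma~\ref{lm_gauss} is a bound of this known type, in a form chosen to make the
proof short. Its change of variable is Fisher's $z$-transformation, and its
reduction from even to odd $k$ is folklore. Comparing beta and Gaussian tails
through a monotone ratio of densities is also a known device; \citet{HD} use it
for upper bounds. Our proofs assume none of these results.

\section{The model}\label{sec_model}

A \emph{profile} is a matrix $X\in\{0,1\}^{n\times m}$ whose row $x_i$ lists the
opinions of voter $i$ on the $m$ issues. A \emph{voting rule} $f$ turns a profile
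into a possibly random outcome $z\in\{0,1\}^m$. With $d$ the Hamming distance,
the \emph{social cost} of an outcome, the social cost of a rule, and the optimal
cost are
\[
\SC(z)=\sum_{i=1}^n d(x_i,z),\qquad
\SC\big(f(X)\big)=\E_{z\sim f(X)}\SC(z),\qquad
\OPT(X)=\min_z\SC(z).
\]
All three are sums over issues. An issue contributes the size of its minority to
$\OPT(X)$.

\begin{definition}[approximation ratio]
We put $\AR_{n,m}(f)=\max_X \SC\big(f(X)\big)/\OPT(X)$, where $X$ ranges over
$\{0,1\}^{n\times m}$. Here $0/0$ is read as $1$, and a positive number over $0$
as $+\infty$.
\end{definition}

\begin{definition}[$\SORT$]
For $1\leq k\leq n$, the rule $\SORT$ draws a uniformly random set of $k$ voters
and follows their majority on every issue. A fair coin breaks ties.
\end{definition}

\section{Two moments and a random population are enough}\label{sec_main}

We first record how often a majority of \emph{independent} votes goes to the less
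likely side. The bias of a vote is measured by half its log-odds.

\begin{lemma}\label{lm_gauss}
Let $s\geq0$, and let each of $k\geq1$ independent binary votes equal $1$ with
probability $p=1/(1+e^{2s})$. Let $Q(s)$ be the probability that $1$ wins the
majority vote, with ties broken by a fair coin. Then
\[
Q(s)\geq\Phi\big(-s\sqrt{k+1}\big).
\]
\end{lemma}

\begin{proof}[Proof sketch (see Appendix~\ref{app_main})]
It suffices to treat odd $k$. The difference of the two sides then vanishes at
$0$ and at infinity, and in between it first rises and then falls.
\end{proof}

\begin{theorem}\label{th_main}
For all $m\geq1$ and $1\leq k\leq n$,
\begin{equation}\label{eq_main}
\Big(1-\frac kn\Big)\Big(1+\frac{2\Phi(-1)}{\sqrt{k+1}}\Big)
\;\leq\;\AR_{n,m}(\SORT)\;\leq\;1+\sqrt{\frac8k}.
\end{equation}
In particular, \eqref{eq_old_upper} holds, and the inequality
in~\eqref{eq_old_lower} holds whenever $n\geq2k^2$.
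\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app_main})]
If a minority of share $p$ wins an issue with probability $q$, the cost per voter
rises from $p$ to $p+q(1-2p)$. Markov's inequality gives $q\leq2p$ and
Chebyshev's gives $q(1-2p)^2\leq4p/k$. The geometric mean of the two is the upper
bound.

For the lower bound, draw all opinions as in Lemma~\ref{lm_gauss} with
$s=1/\sqrt{k+1}$, and count only the cost of the $n-k$ voters outside the
committee.
\end{proof}

\begin{remark}[smaller populations]\label{rem_linear}
The rate $1/\sqrt k$ does not require $n$ to be quadratic in $k$. Counting the
cost of the committee members as well gives
$\AR_{n,m}(\SORT)\geq1+\frac{1}{10\sqrt k}$ whenever $n\geq20k$. This is checked
at the end of Appendix~\ref{app_main} and is not needed for
Theorem~\ref{th_main}.
\end{remark}

\section{A random population also gives optimality}\label{sec_optimal}

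Could a rule do better if it knew the distances between the voters?
\citet{MST} formalize this question as follows.

\begin{definition}[committee rules]
A \emph{$k$-committee rule} $g$ draws a pair $(C,h)$ from a distribution that
depends on $X$. Here $C$ is a set of $k$ voters and $h$ is a voting rule, which
is applied to the rows of $X$ indexed by $C$. The rule is \emph{distance-based}
if this distribution depends only on the matrix $\big(d(x_i,x_{i'})\big)_{i,i'}$.
It has \emph{issue-wise voting} if, for every $h$ it may draw and every issue
$j$, the probability that $h$ decides $1$ on $j$ depends only on the committee's
opinions on $j$.
\end{definition}

The next statement is their Theorem~5, in the stronger form with $m=n!$ that they
prove.

\begin{theorem}\label{th_optimal}
Let $1\leq k\leq n$, and let $g$ be a distance-based $k$-committee rule with
issue-wise voting. Then $\AR_{n,n!}(g)\geq\AR_{n,1}(\SORT)$.
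\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app_optimal})]
As in the original proof, the issues are all the rearrangements of a worst issue
for $\SORT$, and this profile is paired with its complement. In addition, we
shuffle the issues. The rule cannot see the shuffle, so any committee it picks
looks like a uniform sample on each issue. This makes the two lemmas of the
original proof, on anonymization and on equidistant voters, unnecessary.
\end{proof}

\section{Discussion}\label{sec_discussion}

The upper bound uses little about the lottery. It needs only that each seat goes
to a minority of share $p$ with probability $p$, and each pair of seats with
probability at most $p^2$. It therefore also holds when seats are filled
uniformly with replacement, even if they are only pairwise independent.

We have kept the arguments short rather than optimized them, and the constants on
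the two sides of~\eqref{eq_main} do not match. Some dependence on $n$ in the
lower bound is unavoidable, since $k=n$ gives ratio $1$.

\appendix

\section{Proofs for Section~\ref{sec_main}}\label{app_main}

\begin{proof}[Proof of Lemma~\ref{lm_gauss}]
If $k$ is even, discarding a uniformly random vote preserves a strict majority
and breaks a tie fairly. So $Q$ is the same for $k$ and for $k-1$, and the claim
for $k-1$ is the stronger one. We may thus assume $k=2r+1$.

Let vote $i$ be $1$ when $U_i\leq p$, where $U_1,\dots,U_k$ are independent and
uniform on $[0,1]$. Then $Q$ is the probability that the median of the $U_i$ is
at most $p$, so $dQ/dp=k\binom{2r}{r}p^r(1-p)^r$. Also $dp/ds=-2p(1-p)$ and
$p(1-p)=(2\cosh s)^{-2}$. Hence $Q'(s)=-\alpha(\cosh s)^{-(k+1)}$, and the
difference $H(s)=Q(s)-\Phi\big(-s\sqrt{k+1}\big)$ satisfies
\[
H'(s)=(\cosh s)^{-(k+1)}
\Big[\beta\big(e^{-s^2/2}\cosh s\big)^{k+1}-\alpha\Big],
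\]
where $\alpha,\beta>0$ depend only on $k$. The bracket decreases on $[0,\infty)$,
because $e^{-s^2/2}\cosh s$ has logarithmic derivative $\tanh s-s\leq0$. So for
each $s$, either $H'\geq0$ on $[0,s]$ or $H'\leq0$ on $[s,\infty)$. Since
$H(0)=\frac12-\frac12=0$ and $H$ tends to $0$ at infinity, both possibilities
give $H(s)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
\textbf{The upper bound.}
Fix a profile and an issue. Let $p\leq\frac12$ be the share of the minority in
the population (either side, if they are equal). Let $y$ be the share of that
side in the committee, and $q\leq\P(y\geq\frac12)$ the probability that it wins.

Fill the $k$ seats one at a time, without replacement. A given seat goes to the
minority with probability $p$, and two given seats do so with probability
$p\cdot\frac{pn-1}{n-1}\leq p^2$. Hence $\E y=p$ and $\E y^2\leq p/k+p^2$, so $y$
has variance at most $p/k$. Markov's and Chebyshev's inequalities give
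\[
q\leq2p\qquad\text{and}\qquad q\,(1-2p)^2\leq\frac{4p}{k}.
\]
Multiplying them and taking the square root, we get $q(1-2p)\leq p\sqrt{8/k}$.
The expected cost of the issue is therefore
\[
n\big(p+q(1-2p)\big)\leq np\,\big(1+\sqrt{8/k}\big),
\]
while its optimal cost is $np$. Summing over issues proves the upper bound.

\medskip\noindent\textbf{The lower bound.}
Put $s=1/\sqrt{k+1}$ and $p=1/(1+e^{2s})$. Let the entries of $X$ equal $1$ with
probability $p$, independently of each other and of the committee. Fix the
committee and an issue. By Lemma~\ref{lm_gauss}, the decision is $1$ with
probability $Q\geq\Phi(-1)$. It is independent of the opinions of the $n-k$
outsiders, so each of them opposes it with probability
\[
(1-Q)p+Q(1-p)=p\,\big(1+(e^{2s}-1)Q\big)\geq p\,\big(1+2s\,\Phi(-1)\big).
\]
On the other hand, the all-zero outcome has expected cost $nmp$, so
$\E\,\OPT(X)\leq nmp$. Therefore
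\[
(n-k)\,mp\,\big(1+2s\,\Phi(-1)\big)\;\leq\;\E\,\SC\big(\SORT(X)\big)
\;\leq\;\AR_{n,m}(\SORT)\cdot nmp.
\]
Dividing by $nmp$ completes the proof of~\eqref{eq_main}.

\medskip\noindent\textbf{The original form.}
Inequality~\eqref{eq_old_upper} follows from $\sqrt8<6e^{-1/2}$. Since
$2\Phi(-1)<1$, the left side of~\eqref{eq_main} is at least
$1+\frac{2\Phi(-1)}{\sqrt{k+1}}-\frac{2k}{n}$. Now
$\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\leq\frac1k$, and $\frac{2k}{n}\leq\frac1k$
when $n\geq2k^2$. This gives~\eqref{eq_old_lower}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem_linear}]
Keep the random profile above. If $\xi$ members vote $1$ on an issue, the members
together pay $\min(\xi,k-\xi)\geq kp-|\xi-kp|$, and
$\E|\xi-kp|\leq\sqrt{kp(1-p)}=pe^s\sqrt k$. Adding this cost to that of the
outsiders yields
\[
\AR_{n,m}(\SORT)\geq
1+\Big(1-\frac kn\Big)\frac{2\Phi(-1)}{\sqrt{k+1}}-\frac{e^s\sqrt k}{n}.
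\]
We have $2\Phi(-1)>0.317$, $k+1\leq2k$, and $e^s<2.1$. For $n\geq20k$, the right
side is thus at least $1+(0.21-0.105)/\sqrt k$.
\end{proof}

\section{Proofs for Section~\ref{sec_optimal}}\label{app_optimal}

\begin{proof}[Proof of Theorem~\ref{th_optimal}]
Let $x\in\{0,1\}^n$ be a worst one-issue profile for $\SORT$. By symmetry, assume
that it has $a$ ones and $b\geq a$ zeros. If $a=0$, then $\AR_{n,1}(\SORT)=1$ and
the claim is trivial, so let $a\geq1$.

Build a random profile $X$ with $m=n!$ issues. As columns, take the images of $x$
under all $n!$ permutations of the voters, in uniformly random order. Then, with
probability $\frac12$, flip every entry. All realizations have optimal cost $ma$
and the same distance matrix. Hence the pair $(C,h)$ drawn by $g$ is independent
of $X$.

Fix $(C,h)$ and an issue. Without the flip, decision $0$ costs $a$ and decision
$1$ costs $b$; with the flip, the costs are exchanged. Write
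$(t)_u=t(t-1)\cdots(t-u+1)$. A given pattern of committee opinions with $u$ ones
and $v=k-u$ zeros has probability
\[
\frac{(a)_u(b)_v}{(n)_k}\ \text{ without the flip},\qquad
\frac{(b)_u(a)_v}{(n)_k}\ \text{ with the flip}.
\]
For $u\geq v$, the second is at least the first. Indeed, both vanish if $v>a$,
and otherwise cancelling $(a)_v(b)_v$ leaves $(a-v)_{u-v}\leq(b-v)_{u-v}$.
Symmetrically, for $u\leq v$ the first is at least the second. Thus the majority
vote minimizes the expected cost among all decisions based on the pattern, and
the decision of $h$ is one of these.

The column is a uniformly random rearrangement of $x$ or of its complement. So
the majority vote of $C$ has expected cost
$\SC\big(\SORT(x)\big)=a\cdot\AR_{n,1}(\SORT)$ on this issue. Summing over issues
and averaging over $(C,h)$, we find that the expected social cost of $g$ is at
least $ma\cdot\AR_{n,1}(\SORT)$. Some realization of $X$ has at least this cost,
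and its optimal cost is $ma$.
\end{proof}

\end{document}
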